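\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\algo}{\texttt{CenterROC}}
\newcommand{\froc}{\texttt{FROC}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\title{\algo: The Best Fair ROC for Every Group\\ from a Trained Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scoring function satisfies $\varepsilon_p$-Equalized ROC if, at every threshold, the (FPR, TPR) points of the protected groups are within $\varepsilon$ of each other in the $\mathcal L_p$ norm. We ask for the best such score obtainable by post-processing a trained classifier. The \froc\ algorithm of Vummintala, Das and Gujar treats two groups and $p=1$, under assumptions on the shape and spacing of the ROC curves. We remove these assumptions. For every score distribution, one randomized score gives all groups their pointwise highest fair ROC simultaneously, provided that there are two groups or that $p\in\{1,\infty\}$. We give the optimal curves in closed form, and we show that such a score can fail to exist in every other case. For $m$ groups, $k$ score values and $p\in\{1,\infty\}$, the score is computed in $O(m^2k)$ operations after sorting. We then turn to the AUC of the pooled population. For all $m$ and $p$, maximizing it is equivalent to a convex program, the optimal pooled ROC is unique, and there is a fully polynomial approximation scheme whose output is exactly fair. An example shows that the optimum can be strictly better than the output of \froc, even under the assumptions made for that algorithm.
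\end{abstract}

\section{Introduction}

A classifier used in lending, hiring or admissions usually outputs a score. The cut-off that turns scores into decisions is chosen later, and it changes with costs and capacity. Error rates that are balanced across protected groups at one cut-off need not be balanced at another. It is therefore useful to repair the score once, without retraining, so that every cut-off is fair.

\medskip\noindent\textbf{Fairness at every threshold.}
Vummintala, Das and Gujar~\cite{froc} formalize this requirement as $\varepsilon_p$-Equalized ROC and ask for the post-processing that loses the least area under the ROC curve (AUC). Their main result \cite[Theorem 4.2]{froc} asserts that their algorithm \froc\ is optimal. It concerns two groups, $p=1$, and piecewise linear ROCs with one above the other. It further assumes that the query points of the two curves interleave, and that the upper curve meets each $\varepsilon$-sphere around a lower query point at most twice. They leave open intersecting ROCs, other norms, and optimality for more than two groups.

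\medskip\noindent\textbf{Why one score is harder than one classifier.}
It is not enough to find the best fair classifier separately at each operating point. Classifiers obtained by thresholding one score are \emph{nested}: lowering the threshold never reduces anyone's chance of acceptance. Separately optimal fair classifiers need not be nested (Section~\ref{sec:ex2}).

\medskip\noindent\textbf{Our Approach:}
We replace the pairwise constraints by a single \emph{center region}, made of the points that are within $\varepsilon/2$ of what every group can attain. A point moves along the frontier of this region, and each group follows it along its own best curve without moving backwards. A sequential randomization turns this motion into a score. For the pooled AUC, we index the thresholds by the slope of the pooled ROC, which makes the objective concave.

\medskip\noindent\textbf{Our Contributions:}
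\begin{itemize}
\item We find the optimal fair ROC of every group, and one score that attains all of them (Theorem~\ref{thm:main}). This holds for any number of groups when $p\in\{1,\infty\}$ and for any $p$ when there are two groups. The original ROCs may be non-concave and may cross arbitrarily often. For two groups and $p=1$ the running time is still linear.
\item We show that this range is exact. For every $1<p<\infty$ and every $m\ge3$, there is an instance with $m$ groups in which no fair score dominates all others (Theorem~\ref{thm:sharp}).
\item For every $m$ and $p$, we reduce maximization of the pooled AUC to a convex program and obtain a fully polynomial approximation scheme (Theorem~\ref{thm:pooled}).
\item We bound the loss caused by finitely many queries or samples (Theorem~\ref{thm:pla}).
\item We give an instance satisfying the assumptions of \cite[Theorem 4.2]{froc} on which \froc\ is not optimal (Section~\ref{sec:ex1}). Our main theorem thus corrects that statement as well as extending it.
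\end{itemize}

\subsection{Related Work}

\textbf{Post-processing for one decision.}
Hardt, Price and Srebro~\cite{hardt} show that the operating points compatible with exact equalized odds form the intersection of the groups' ROC hulls. Cruz and Hardt~\cite{cruz} solve the $\mathcal L_\infty$ relaxation for any number of groups by linear programming. Jiang and Dobriban~\cite{jiang} handle several approximate constraints at once. Each of these methods returns one binary classifier, so nestedness does not arise.

\medskip\noindent\textbf{Fairness across thresholds.}
The closest work is~\cite{froc}. Chen and Wu~\cite{chen} study threshold-invariant fairness, and Vogel, Bellet and Cl\'emen\c{c}on~\cite{vogel} impose pointwise ROC constraints during training. Kwegyir-Aggrey et al.~\cite{kweku} minimize a disparity averaged over thresholds, within a one-parameter family of repairs. Nandy et al.~\cite{nandy} enforce equalized odds at all thresholds by randomizing between score bins, and they note that maximizing AUC is then a quadratic program. In the bin transition probabilities, AUC is in general an indefinite quadratic. Theorem~\ref{thm:pooled} supplies a convex formulation with a global guarantee.

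\medskip\noindent\textbf{Ideas we borrow.}
That a concave ROC below a given one can be obtained by randomization is Blackwell's theorem for dichotomies~\cite{blackwell}. For $\varepsilon=0$, the optimal curve follows from that theorem and~\cite{hardt}; see also~\cite{bertschinger}. Our explicit proof of this step adapts the chord constructions for Skorokhod embedding~\cite{azema,chacon}. Our matching lemma is an $\mathcal L_p$ version, for ROC curves, of the equality of the Hausdorff and Fr\'echet distances for closed convex curves~\cite{alt}. The constant $3/4$ in Theorem~\ref{thm:main} comes from Bohnenblust's bound~\cite{bohnenblust}. The pooled analysis uses the ROC convex hull~\cite{provost}, its dual description by cost curves~\cite{drummond}, and a variant of the classical formula for area in terms of a support function. Its linear constraints are analogous to obedience constraints in Bayesian persuasion~\cite{kamenica}. We prove the versions that we need.

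\section{Preliminaries}

Let $X$ be the features, $Y\in\{0,1\}$ the label and $A\in[m]=\{1,\dots,m\}$ the protected attribute. We assume $m\ge2$ and $\PP(A=a,Y=y)>0$ for all $a,y$. The trained score is the real random variable $S=s(X,A)$, and $P_{a,y}$ is its law given $A=a,Y=y$. Points of $\R^2$ are ordered coordinatewise, and a \emph{chain} is a totally ordered set. We write
\[
\sigma(x,y)=x+y,\qquad Q=\{(x,y):x\ge0,\ y\le0\},\qquad W=(0,1)+Q.
\]
Thus $z+Q$ consists of the (FPR, TPR) pairs that are no better than $z$. For $E\subset\R^2$, $\area(E)$ denotes the area of $E\cap[0,1]^2$.

\subsection{Probabilistic Binary Classification}

A \emph{test} is a tuple $\phi=(\phi^a)_{a\in[m]}$ of Borel functions $\R\to[0,1]$. It accepts an individual with probability $\phi^A(S)$. Its group and pooled \emph{operating points} are
\[
z^a(\phi)=\Big(\int\phi^a\,dP_{a,0},\int\phi^a\,dP_{a,1}\Big),\qquad
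z(\phi)=\big(\mathbb E[\phi^A(S)\mid Y=0],\ \mathbb E[\phi^A(S)\mid Y=1]\big).
\]
Let $\mu$ be the sum of the two conditional laws of $(A,S)$ given $Y$. Tests are identified and ordered $\mu$-almost everywhere. Put $\sigma(\phi)=\sigma(z(\phi))=\int\phi\,d\mu\in[0,2]$. On any chain of tests, $\sigma$ is an order-preserving isometry for the $L^1(\mu)$ distance.

We fix a class $\Phi$ of \emph{admissible} tests. It is either the class of all tests or the class of \emph{order-preserving} tests, those with every $\phi^a$ nondecreasing. The latter are the mixtures of threshold rules, which is the kind of randomization used in~\cite{froc}. Our results hold for both classes unless we say otherwise. Each class is convex, bounded and closed in $L^2(\mu)$, hence weakly compact.

A \emph{post-processed score} is a real random variable $h=h(A,S,V)$, where $V$ is an independent uniform variable on $[0,1)$. Its threshold tests, with ties broken at random, form the chain
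\[
\cC_h=\big\{\PP(h>t\mid A,S)+\theta\,\PP(h=t\mid A,S):\ t\in[-\infty,\infty],\ \theta\in[0,1]\big\}.
\]
The map $\sigma$ sends $\cC_h$ onto $[0,2]$, so $\cC_h$ is compact. Let $\mathcal S|_s$ be the set of $h$ with $\cC_h\subset\Phi$.

\subsection{ROC Curve and AUC}

The group and pooled ROC curves of $h$ are $\ROC^a_h=z^a(\cC_h)$ and $\ROC_h=z(\cC_h)$. Their areas are $\AUC^a_h=\area(\ROC^a_h+Q)$ and $\AUC_h=\area(\ROC_h+Q)$. This is the usual AUC, with ties counted as one half.

\subsection{Fairness in Classification}

\begin{definition}[$\varepsilon_p$-Equalized ROC \cite{froc}]
Let $\varepsilon\ge0$ and $p\in[1,\infty]$, and put
\[
\Pi=\{\phi\in\Phi:\ \|z^a(\phi)-z^b(\phi)\|_p\le\varepsilon\ \text{ for all }a,b\in[m]\}.
\]
A score $h\in\mathcal S|_s$ satisfies $\varepsilon_p$-Equalized ROC, or is \emph{$\varepsilon$-fair}, if $\cC_h\subset\Pi$.
\end{definition}

Groups are compared at a common threshold, as in the abstract, the algorithm and Appendix B of~\cite{froc}. The set $\Pi$ is closed and convex and contains the constant tests. It therefore suffices to check the condition on the tests $\PP(h\ge t\mid A,S)$.

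\subsection{Problem Formulation}

The optimization problem in~\cite{froc} is written in terms of $\AUC_h$, while the loss analysis there uses the group AUCs. We treat both:
\begin{align}
&\text{maximize }\AUC^a_h\text{ over $\varepsilon$-fair $h$, for all $a\in[m]$ at once;}\tag{G}\label{eq:G}\\
&\text{maximize }\AUC_h\text{ over $\varepsilon$-fair $h$.}\tag{P}\label{eq:P}
\end{align}
We say that $h$ \emph{dominates} $h'$ if $\ROC^a_{h'}\subset\ROC^a_h+Q$ for every $a$. An $\varepsilon$-fair score that dominates all $\varepsilon$-fair scores solves \eqref{eq:G}. It also maximizes every partial AUC of every group.

\section{Our Approach}

\subsection{Query Model and Attainable Regions}

\begin{definition}[Region]
A \emph{region} is a closed convex set $K$ with $K+Q=K$ and $\{(0,0),(1,1)\}\subset K\subset W$. Its \emph{frontier} is $\fr K=\partial K\cap[0,1]^2$.
\end{definition}

A frontier is a concave curve from $(0,0)$ to $(1,1)$, and $K=\fr K+Q$. The map $\sigma$ is an increasing bijection from $\fr K$ onto $[0,2]$, so $\fr K$ is a maximal chain in $[0,1]^2$. The \emph{profile} of a frontier or ROC curve is $y-x$ viewed as a function of $x+y$. Profiles are continuous and vanish at $0$ and $2$. The profile of a frontier is concave.

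The \emph{attainable region} of group $a$ is $D_a=z^a(\Phi)+Q$. For order-preserving tests, $\fr D_a$ is the upper convex hull of the group's ROC. For all tests, it is the ROC of the likelihood ratio of $S$ in that group. In the query model of~\cite{froc}, one learns the ROC only at the thresholds $i/k$. This amounts to replacing $S\in[0,1]$ by $\lfloor kS\rfloor/k$, and it makes each $D_a$ a polygon.

\subsection{Transporting the ROCs}

\begin{definition}[Center region and target regions]
With $B=\{z:\|z\|_p\le\varepsilon/2\}$, put
\begin{equation}\label{eq:K}
C=W\cap\bigcap_{b\in[m]}(D_b+B),\qquad K_a=D_a\cap(C+B).
\end{equation}
\end{definition}

All these sets are regions. Algorithm~\ref{alg} moves the ROC of group $a$ to $\fr K_a$. For general distributions it is a mathematical construction; its finite implementation is in Appendix~\ref{app:time}.

\begin{algorithm}[ht]
\caption{\algo}\label{alg}
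\begin{algorithmic}[1]
\Require $D_1,\dots,D_m$, $\varepsilon$, $p$
\State Compute $C$ and $K_1,\dots,K_m$ from \eqref{eq:K}.
\For{$a\in[m]$}
\State Find nondecreasing traversals $c_a$ of $\fr C$ and $\gamma_a$ of $\fr K_a$ with $\|c_a-\gamma_a\|_p\le\varepsilon/2$ (Lemma~\ref{lem:match}).
\State Find nested group-$a$ tests $\psi^a_z$ with operating points $z\in\fr K_a$ (Lemma~\ref{lem:real}).
\State For $c\in\fr C$ and $\theta\in[0,1]$, set $z_a(c,\theta)=\gamma_a\big((1-\theta)\min c_a^{-1}(c)+\theta\max c_a^{-1}(c)\big)$.
\EndFor
\State \Return a score $h^*$ whose chain contains all tests $\phi_{c,\theta}=(\psi^a_{z_a(c,\theta)})_{a\in[m]}$ (Lemma~\ref{lem:chain}).
\end{algorithmic}
\end{algorithm}

\subsection{Obtaining a Fair Score from the Target ROCs}

Let $(0,0)=z_0\le\dots\le z_N=(1,1)$ be distinct points of $\fr K_a$. Extend the segment from $z_{j-1}$ to $z_j$ as far as possible in $D_a\cap[0,1]^2$. It ends at a point $q_j\in\fr D_a$, which is attained by a test $\tau_{q_j}$. Write $z_j=(1-\rho_j)z_{j-1}+\rho_jq_j$ and set
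\begin{equation}\label{eq:rec}
\psi_0=0,\qquad \psi_j=(1-\rho_j)\psi_{j-1}+\rho_j\tau_{q_j}.
\end{equation}
This is a selection in rounds. Those accepted by $\tau_{q_j}$ are eligible in round $j$, and each eligible individual not yet selected is selected with probability $\rho_j$. Earlier rounds receive higher scores.

\subsection{A Convex Program for the Pooled AUC}

For $v\in[0,1]$ let $n_v=(v-1,v)$, so that $n_v\cdot(x,y)=v(x+y)-x$. Fix $N\ge1$. Given tests $\phi_0,\dots,\phi_N$, put $H_j=n_{j/N}\cdot z(\phi_j)$ and $g_j=N(H_j-H_{j-1})$. These quantities are linear in the tests. We solve
\begin{equation}\label{eq:QP}
\begin{aligned}
V_N=\max\quad&\frac32-\frac1{2N}\sum_{j=1}^N g_j^2\\
\text{subject to}\quad&0=\phi_0\le\phi_1\le\dots\le\phi_N=1,\qquad \phi_j\in\Pi,\\
&\sigma(\phi_{j-1})\le g_j\le\sigma(\phi_j)\qquad(1\le j\le N).
\end{aligned}
\end{equation}
The output score $h_N$ takes the value $1-j/N$ with conditional probability $\phi_j^A(S)-\phi^A_{j-1}(S)$.

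\section{Theoretical Analysis}

\subsection{Query and Sampling Loss}

We first compare the output obtained from partial information with the target $K_a$ of the true distribution.

\begin{theorem}\label{thm:pla}
Let $\Phi$ be the order-preserving class.
\begin{enumerate}
\item[(a)] Suppose that $S\in[0,1]$ and that each group's FPR is a $u$-Lipschitz function of the threshold $t\in\R$. Run on $\lfloor kS\rfloor/k$, \algo\ returns an $\varepsilon$-fair score $h$ with $\AUC^a_h\ge\area(K_a)-u/k$ for all $a$.
\item[(b)] Let the distribution be arbitrary. Run \algo\ on $n$ independent samples from each $P_{a,y}$, and round new scores monotonically to sample values of their group. Put $\eta=\sqrt{\ln(4m/\delta)/(2n)}$. With probability at least $1-\delta$, the resulting score $h$ is $(\varepsilon+2^{1+1/p}\eta)$-fair and $\AUC^a_h\ge\area(K_a)-4\eta$ for all $a$.
\end{enumerate}
\end{theorem}

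\subsection{Group AUC Analysis}

The following is our main result.

\begin{theorem}\label{thm:main}
For every distribution of $(S,A,Y)$ and all $m\ge2$, $p\in[1,\infty]$ and $\varepsilon\ge0$, the score $h^*$ given by \algo\ is $\varepsilon$-fair, and $\ROC^a_{h^*}=\fr K_a$ for every $a$.
\begin{enumerate}
\item[(a)] If $m=2$ or $p\in\{1,\infty\}$, then $h^*$ dominates every $\varepsilon$-fair score. In particular it solves \eqref{eq:G}, and the optimal value for group $a$ is $\area(K_a)$.
\item[(b)] In all other cases, $h^*$ dominates every $(3\varepsilon/4)$-fair score.
\item[(c)] If $p\in\{1,\infty\}$ and $S$ takes at most $k$ values in each group, then $h^*$ is computed in $O(m^2k)$ arithmetic operations after sorting.
\end{enumerate}
\end{theorem}

The restriction in (a) cannot be removed by any algorithm.

\begin{theorem}\label{thm:sharp}
For every $m\ge3$ and $1<p<\infty$, there are a distribution with a binary score $S$ and an $\varepsilon>0$ for which no $\varepsilon$-fair score dominates all $\varepsilon$-fair scores.
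\end{theorem}

\subsection{Optimally Fair Points and the Center Region}

Theorem~\ref{thm:main} rests on three lemmas. Put $\kappa=1$ if $m=2$ or $p\in\{1,\infty\}$, and $\kappa=3/4$ otherwise.

\begin{lemma}[Center]\label{lem:center}
If $\phi\in\Phi$ and $\|z^a(\phi)-z^b(\phi)\|_p\le\kappa\varepsilon$ for all $a,b$, then $z^a(\phi)\in K_a$ for all $a$.
\end{lemma}

\begin{lemma}[Matching]\label{lem:match}
Let $K,K'$ be regions with $K\subset K'+B$ and $K'\subset K+B$. There are continuous nondecreasing surjections $\gamma:[0,2]\to\fr K$ and $\gamma':[0,2]\to\fr K'$ with $\|\gamma(t)-\gamma'(t)\|_p\le\varepsilon/2$ for all $t$.
\end{lemma}

\begin{lemma}[Realization; cf.~\cite{blackwell}]\label{lem:real}
For every region $K\subset D_a$ there are admissible group-$a$ tests $(\psi_z)_{z\in\fr K}$ such that $\psi_z$ has operating point $z$, and $\psi_z\le\psi_{z'}$ whenever $z\le z'$.
\end{lemma}

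Complete proofs are in Appendix~\ref{app:group}. The argument has three steps.

\noindent\underline{Step 1:} The operating points of a fair test have a common center in $C$. This confines group $a$ to $K_a$.

\noindent\underline{Step 2:} Each $\fr K_a$ can be traversed within $\varepsilon/2$ of a traversal of $\fr C$. All $m$ frontiers can therefore be traversed together within $\varepsilon$ of each other.

\noindent\underline{Step 3:} Concavity makes the tests in \eqref{eq:rec} nested, so the joint traversal comes from one score.

\subsection{Pooled AUC Analysis}

Let $\mathcal F$ be the set of families $(\phi_v)_{v\in[0,1]}$ in $\Pi$ that are nondecreasing in $v$, have $\phi_0=0$ and $\phi_1=1$, and satisfy
\begin{equation}\label{eq:cal}
n_v\cdot z(\phi_v)\ge n_v\cdot z(\phi_{v'})\qquad\text{for all }v,v'\in[0,1].
\end{equation}
Let $\mathcal H$ be the set of functions $H(v)=n_v\cdot z(\phi_v)$ arising from $\mathcal F$. Both sets are convex.

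\begin{theorem}\label{thm:pooled}
Let the distribution, $m$, $p$ and $\varepsilon$ be arbitrary.
\begin{enumerate}
\item[(a)] Problem \eqref{eq:P} has a solution, all solutions have the same pooled ROC, and the optimal value is
\[
\OPT=\frac32-\frac12\min_{H\in\mathcal H}\int_0^1H'(v)^2\,dv.
\]
\item[(b)] The score $h_N$ is $\varepsilon$-fair, and $V_N-\frac1{2N}\le\AUC_{h_N}\le\OPT\le V_N$.
\item[(c)] Fix a rational $p\ge1$, or $p=\infty$. Suppose that $S$ takes finitely many values and that $\varepsilon$ and all probabilities are rational. Then an $\varepsilon$-fair score with pooled AUC at least $\OPT-\delta$ is computable in time polynomial in $1/\delta$ and the input size. The number of groups is part of the input.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pooled}. Parts (a) and (b) use only that $\Pi$ is closed and convex and contains $0$ and $1$. They therefore also cover post-processing that may not look at $A$, and the ratio constraints of~\cite{nandy}.

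\section{Numerical Examples}

We report two exact computations and no experiments on data. In both, $m=2$, $p=1$ and $\varepsilon=0.1$.

\subsection{Comparison with \froc}\label{sec:ex1}

Let $S\in\{0.5,0.8\}$, and query the thresholds $1,2/3,1/3$. Let the query points be $(0,0),(0,1),(1,1)$ for group 1, and $(0,0),(0.25,0.75),(1,1)$ for group 2. The FPRs interleave as required by \cite[Assumption 4.2]{froc}. The upper curve meets the three $\varepsilon$-spheres around the lower query points once, never and once. So that assumption holds.

\froc\ keeps the ROC of group 2 and moves $(0,1)$ to $(0.25,0.85)$ or to $(0.15,0.75)$. Either choice gives group 1 an AUC of $0.8$. In \eqref{eq:K}, we have $K_2=D_2$ and $K_1=W\cap(D_2+2B)$. The two frontiers can be matched as follows, with linear interpolation between columns.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$\fr K_1$&$(0,0)$&$(0,0.3)$&$(0.15,0.75)$&$(0.25,0.85)$&$(0.7,1)$&$(1,1)$\\
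$\fr K_2$&$(0,0)$&$(0.1,0.3)$&$(0.25,0.75)$&$(0.25,0.75)$&$(0.7,0.9)$&$(1,1)$\\
\bottomrule
\end{tabular}
\end{center}
Group 1 now has AUC $0.875$, and group 2 loses nothing. If $A$ is uniform and independent of $Y$, this matching has pooled AUC $0.81125$, against $0.775$ for \froc. Thus \cite[Theorem 4.2]{froc} fails as stated under either reading of its objective. Its proof compares only curves obtained by relocating the query points, whereas the optimal curve here has more vertices than there are queries.

\subsection{Optimal Fair Classifiers Need Not Be Nested}\label{sec:ex2}

Let the ROC of group 1 have interior vertices $(0,0.4),(0.2,0.7)$, and let that of group 2 have interior vertices $(0.1,0.4),(0.2,0.6)$. Let $\PP(A=1\mid Y=0)=1/4$ and $\PP(A=1\mid Y=1)=3/4$. For $\phi\in\Pi$,
\[
z(\phi)=z^2(\phi)+\operatorname{diag}(\tfrac14,\tfrac34)\big(z^1(\phi)-z^2(\phi)\big)\in D_2+\conv\{(\pm0.025,0),(0,\pm0.075)\}.
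\]
The points $(0.075,0.4)$, $(0.1,0.475)$ and $(0.2,0.675)$ are Pareto-optimal vertices of this sum. A vertex of a Minkowski sum decomposes uniquely. So they are attained exactly when the group-1 points are $(0,0.4),(0.1,0.5),(0.2,0.7)$ and the group-2 points are $(0.1,0.4),(0.1,0.4),(0.2,0.6)$. Each of these three pairs is feasible.

Suppose that the corresponding tests were nested, $\phi_1\le\phi_2\le\phi_3$. Then $\phi_1+\phi_3-\phi_2$ would be a test with group-1 point $(0.1,0.6)$. This lies above the concave ROC of group 1, which is impossible. Hence \eqref{eq:P} cannot be solved by sweeping the cost parameter of a single-decision method.

\section{Conclusion}

For two groups, and for any number of groups in the $\mathcal L_1$ and $\mathcal L_\infty$ norms, one fair score gives every group its best fair ROC. These are exactly the cases in which such a score always exists. The pooled AUC can be maximized by convex programming in all cases. Two questions remain. We do not know whether \eqref{eq:P} can be solved exactly in polynomial time when $p\in\{1,\infty\}$. For weighted sums of group AUCs with $m\ge3$ and $1<p<\infty$, we have only the guarantee of Theorem~\ref{thm:main}(b).

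\appendix
\section*{Appendix}

\section{Notation Table}
\begin{center}
\begin{tabular}{ll}
\toprule
Notation&Description\\
\midrule
$\Phi$, $\Pi$&Admissible tests; admissible fair tests\\
$z^a(\phi)$, $z(\phi)$&Group and pooled (FPR, TPR)\\
$\sigma$&FPR plus TPR\\
$\cC_h$&Chain of threshold tests of $h$\\
$Q$, $W$&Lower-right quadrant; its translate by $(0,1)$\\
$B$&$\mathcal L_p$ ball of radius $\varepsilon/2$\\
$D_a$, $C$, $K_a$&Attainable, center and target regions\\
$n_v$&The vector $(v-1,v)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Theoretical Results: Group ROCs}\label{app:group}

\subsection{From Chains to Scores}

\begin{lemma}\label{lem:chain}
Every chain $\cC\subset\Pi$ is contained in $\cC_h$ for some $\varepsilon$-fair score $h$. One can take $\cC_h$ to be the closure of $\cC\cup\{0,1\}$ with its gaps filled by line segments.
\end{lemma}

\begin{proof}
The $L^1(\mu)$ closure of $\cC\cup\{0,1\}$ is a chain in $\Pi$. The isometry $\sigma$ identifies it with a closed subset of $[0,2]$ containing both endpoints. Linear interpolation across the complementary intervals gives a nondecreasing continuous family $(\phi_t)_{t\in[0,2]}$ in $\Pi$ with $\sigma(\phi_t)=t$. For rational $t$, choose versions that are ordered outside one null set, with $\phi_2\equiv1$. Put
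\[
T=\inf\{t\in\mathbb Q\cap[0,2]:V<\phi^A_t(S)\}.
\]
For $t<2$ we have $\PP(T\le t\mid A,S)=\lim_{t'\downarrow t}\phi_{t'}=\phi_t$, and $T\le2$ always. So $h=1-T/2$ has $\cC_h=\{\phi_t:t\in[0,2]\}$.
\end{proof}

\subsection{The Center Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
We find a point $c$ within $\varepsilon/2$ of every $z^b(\phi)$. For $m=2$, take the midpoint. For $p=\infty$, take the center of the bounding box. The case $p=1$ reduces to $p=\infty$ because $\|(x,y)\|_1=\|(x+y,y-x)\|_\infty$. In the remaining cases, the centroid of any three of the points is within $\frac23\cdot\frac34\varepsilon=\varepsilon/2$ of each of the three. Helly's theorem in the plane then gives a point common to all the balls $z^b(\phi)+B$.

Clipping the coordinates of $c$ to $[0,1]$ increases none of the distances, so we may assume $c\in W$. As $z^b(\phi)\in D_b$ for all $b$, we have $c\in C$. Hence $z^a(\phi)\in D_a\cap(C+B)$.
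\end{proof}

\subsection{The Matching Lemma}

\begin{lemma}\label{lem:proj}
For every region $K$ there is a continuous map $\pi_K:\R^2\setminus\inte K\to\partial K$ such that $\pi_K(z)$ is an $\mathcal L_p$-nearest point of $K$ to $z$, and $z\le z'$ implies $\pi_K(z)\le\pi_K(z')$.
\end{lemma}

\begin{proof}
The boundary $\partial K$ is a chain, made of $\fr K$, the vertical ray below $(0,0)$ and the horizontal ray to the right of $(1,1)$. Its outward normals lie in $-Q$, and they turn monotonically from $(-1,0)$ to $(0,1)$ along it. Note that $c\in\partial K$ is nearest to $z$ if some outward normal $n$ at $c$, of dual norm one, satisfies $n\cdot(z-c)=\|z-c\|_p$. Indeed, for $c'\in K$ we then have $\|z-c'\|_p\ge n\cdot(z-c')\ge n\cdot(z-c)$.

\emph{Case $p=\infty$.} Let $\pi_K(z)$ be the point of $\partial K$ with the same coordinate sum as $z$. This map is continuous and nondecreasing, and $z-\pi_K(z)=\lambda(-1,1)$ with $\lambda\ge0$. Every normal with $\|n\|_1=1$ has $n\cdot(-1,1)=1$, so $\pi_K(z)$ is nearest.

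\emph{Case $p=1$.} Let $o=(x_o,y_o)$ maximize $y-x$ over $K$. The part of $\partial K$ before $o$ is a graph $x=\xi(y)$ over $y\le y_o$. The part after $o$ is a graph $y=\zeta(x)$ over $x\ge x_o$. Both functions have slopes in $[0,1]$. With $\bar y=\min(y,y_o)$ and $\bar x=\max(x,x_o)$, put
\[
\pi_K(x,y)=(\xi(\bar y),\bar y)+(\bar x,\zeta(\bar x))-o.
\]
This map is continuous and nondecreasing. A point $z=(x,y)\notin\inte K$ cannot have both $y<y_o$ and $x>x_o$. If $y<y_o$, then $\pi_K(z)=(\xi(y),y)$ and $x\le\xi(y)$; use a normal $(-1,\theta)$ with $\theta\in[0,1]$. If $x>x_o$, then $\pi_K(z)=(x,\zeta(x))$ and $y\ge\zeta(x)$; use a normal $(-\theta,1)$ with $\theta\in[0,1]$. Otherwise $\pi_K(z)=o$ and $z-o\in-Q$; use the normal $(-1,1)$.

\emph{Case $1<p<\infty$.} The nearest point $c=\pi_K(z)$ is unique and continuous in $z$. Separating $K$ from the ball around $z$ through $c$ shows that $z=c+\lambda w$. Here $\lambda\ge0$, and $w$ maximizes $n\cdot w$ over the unit ball for some outward normal $n$ at $c$. We have $w_x\le0\le w_y$, and both coordinates of $w$ increase as $n$ turns from $(-1,0)$ to $(0,1)$.

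Write $z'=c'+\lambda'w'$ in the same way. Suppose that $z\le z'$, but $c'\le c$ and $c'\ne c$. Then $w'\le w$.
\begin{itemize}
\item If $c'_x=c_x$, then $c'$ is interior to the vertical part of $\partial K$. So $w'=(-1,0)$ and $z'_y=c'_y<c_y\le z_y$.
\item If $c'_y=c_y$, then $c$ is interior to the horizontal part. So $w=(0,1)$ and $z_x=c_x>c'_x\ge z'_x$.
\item Otherwise both coordinates of $c'$ are smaller than those of $c$. If $\lambda\ge\lambda'$, then $\lambda w_y\ge\lambda'w'_y$, so $z_y>z'_y$. If $\lambda\le\lambda'$, then $\lambda w_x\ge\lambda'w'_x$, so $z_x>z'_x$.
\end{itemize}
Each case contradicts $z\le z'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Let $f(t)\in\fr K$ and $f'(t)\in\fr K'$ be the points with coordinate sum $t$. Their difference is a multiple of $(-1,1)$. The set where they coincide is closed and contains $0$ and $2$. On this set put $\gamma=\gamma'=f$.

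On each complementary interval $(t_1,t_2)$ the multiple has constant sign. By symmetry, assume that $f-f'$ is a positive multiple of $(-1,1)$ there. Then $f(t)\notin\inte K'$ for $t\in[t_1,t_2]$, and we put
\[
\gamma(t)=f(t),\qquad\gamma'(t)=\pi_{K'}(f(t)).
\]
These points are within $\varepsilon/2$ because $K\subset K'+B$. By Lemma~\ref{lem:proj}, $\gamma'$ is continuous and nondecreasing on $[t_1,t_2]$, and it agrees with $f'$ at both ends. It therefore covers exactly the arc $f'([t_1,t_2])$.

Thus $\gamma$ and $\gamma'$ are nondecreasing maps from $[0,2]$ onto their frontiers. A monotone surjection between intervals is continuous, so both are continuous.
\end{proof}

\subsection{The Realization Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
First let $K=D_a$. An order-preserving test is a mixture of indicators of upper half-lines, open or closed, including $\emptyset$ and $\R$. These indicators are nested, and their operating points form a compact set whose convex hull is $z^a(\Phi)$. Every point of $\fr D_a$ is an extreme point of this hull, or lies on a segment between two consecutive extreme points. Use an indicator at each extreme point and interpolate linearly along the segments. This gives a nested family $(\tau_q)_{q\in\fr D_a}$. For the class of all tests, apply the same construction to the statistic $dP_{a,1}/d(P_{a,0}+P_{a,1})$. By the Neyman--Pearson lemma, its threshold tests generate $D_a$.

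Now let $K\subset D_a$, and let $f\le F$ be the profiles of $\fr K$ and $\fr D_a$. Take points $z_0,\dots,z_N\in\fr K$ with coordinate sums $0=t_0<\dots<t_N=2$. Let $\ell_j$ be the affine function that agrees with $f$ at $t_{j-1}$ and $t_j$, and put
\[
r_j=\max\{t\in[t_j,2]:\ell_j(t)\le F(t)\}.
\]
The set contains $t_j$. Concavity gives $\ell_j(2)\ge f(2)=F(2)$, so $\ell_j(r_j)=F(r_j)$. Concavity also gives $\ell_{j+1}\le\ell_j$ on $[t_j,2]$, so $r_{j+1}\ge r_j$.

Let $q_j\in\fr D_a$ have coordinate sum $r_j$. Then $q_1\le\dots\le q_N$, and
\[
z_j=(1-\rho_j)z_{j-1}+\rho_jq_j,\qquad \rho_j=\frac{t_j-t_{j-1}}{r_j-t_{j-1}}\in(0,1].
\]
Define $\psi_j$ by \eqref{eq:rec}. It is admissible by convexity and has operating point $z_j$ by linearity. If $\psi_{j-1}\le\tau_{q_j}$, then $\psi_{j-1}\le\psi_j\le\tau_{q_j}$. Since $\psi_0=0$ and $\tau_{q_j}\le\tau_{q_{j+1}}$, induction shows that the $\psi_j$ are nested.

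If $K$ is a polygon, apply this to its vertices and interpolate. In general, consider the product over $z\in\fr K$ of the sets of admissible group-$a$ tests with operating point $z$. Each factor is nonempty and weakly compact. Each condition $\psi_z\le\psi_{z'}$, for $z\le z'$, defines a closed subset of the product. We have shown that any finitely many of these conditions can be met together. By Tychonoff's theorem, all of them can.
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:main}, except part (c)]
By definition, $K_a\subset C+B$. Conversely, if $c\in C$, then some $z\in D_a$ lies in $c+B$, and this $z$ belongs to $K_a$. So $C\subset K_a+B$, and Lemma~\ref{lem:match} supplies the traversals $c_a,\gamma_a$ of Algorithm~\ref{alg}.

The sets $c_a^{-1}(c)$ are nonempty closed intervals. They partition $[0,2]$ and are ordered as the points $c$ are. Order the pairs $(c,\theta)$ lexicographically. Then $z_a(c,\theta)$ is nondecreasing, covers $\fr K_a$, and satisfies $\|z_a(c,\theta)-c\|_p\le\varepsilon/2$.

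By Lemma~\ref{lem:real}, the tests $\phi_{c,\theta}$ form a chain in $\Phi$. By the triangle inequality, they lie in $\Pi$. Lemma~\ref{lem:chain} gives an $\varepsilon$-fair score $h^*$ whose chain contains them. The curve $\ROC^a_{h^*}$ is a chain in $[0,1]^2$ containing the maximal chain $\fr K_a$, so the two are equal.

If $h$ is $\kappa\varepsilon$-fair, Lemma~\ref{lem:center} gives $\ROC^a_h\subset K_a=\ROC^a_{h^*}+Q$ for every $a$. This proves (a) and (b).
\end{proof}

\subsection{Running Time}\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Sort the values of $S$ in each group: by size for order-preserving tests, and by likelihood ratio otherwise. One scan then gives $D_a$ in $O(k)$ operations. Sums and intersections of two convex polygons take linear time. So $C$ and each $K_a$ have $O(mk)$ vertices, and all of them are found in $O(m^2k)$ operations.

For $p\in\{1,\infty\}$, the projections in Lemma~\ref{lem:proj} are piecewise affine; for $p=1$ we take $o$ to be a vertex. Each matching is therefore piecewise linear. It can break only at a crossing of the two frontiers, or when one of its two points reaches or leaves a vertex. A simultaneous scan finds its $O(mk)$ pieces.

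We next put the groups on a common clock. For $p=\infty$, each $c_a$ is injective. For $p=1$, let $o$ be the point used to define $\pi_C$. Every fiber of $\pi_C$ other than the one over $o$ is horizontal at a height below $1$, or vertical at a positive abscissa. Such a fiber meets a frontier at most once. Hence only $c_a^{-1}(o)$ can be a nondegenerate interval. For $p=\infty$, choose any $o\in\fr C$. Define the clock $t\in[0,3]$ to be $\sigma(c)$ before $o$, $\sigma(o)+\theta$ at $o$, and $\sigma(c)+1$ after $o$. Each $z_a$ is then a continuous piecewise linear function of $t$ with $O(mk)$ pieces.

Apply \eqref{eq:rec} to the distinct breakpoint values of $z_a$. The sets $\{\ell_j\le F\}$ are intervals and the $r_j$ are nondecreasing, so one scan finds all $q_j$ and $\rho_j$. An individual selected in round $j$ receives a time $T$ that is uniform on the clock interval in which $z_a$ moves from $z_{j-1}$ to $z_j$. Put $h^*=1-T/3$. The rule $T\le t$ has group-$a$ operating point $z_a(t)$, as required. The cost is $O(mk)$ per group.
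\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $0<\lambda<1$. Let the binary score have operating point $(\lambda,1)$ in group 1, $(0,1-\lambda)$ in group 2, and $(0,1)$ in all other groups. Let $\nu_1,\nu_2$ be the positive multiples of $(-1,\lambda)$ and $(-\lambda,1)$ that have dual norm one. The ROCs of groups 1 and 2 cross at $o=(\lambda,1)/(1+\lambda)$. For $a\in\{1,2\}$, every test satisfies
\begin{equation}\label{eq:half}
\nu_a\cdot(z^a(\phi)-o)\le0.
\end{equation}
Every point near $o$ that gives equality is attained in group $a$ by an order-preserving test. In the other groups, every point near $o$ is so attained.

\emph{Two fair configurations.} Let $U$ be the unit ball of $\mathcal L_p$. For $\{i,j\}=\{1,2\}$, let $w_i$ maximize $\nu_i\cdot w$ over $U$, and let $e_j$ maximize $\nu_j\cdot e$ over $U\cap(U+w_i)$. Both are unique by strict convexity. Define $u_i$ by $\nu_i\cdot u_i=1$ and $\nu_j\cdot u_i=\nu_j\cdot e_j$. Configuration $i$ is
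\[
z^i=o+\varepsilon(u_i-w_i),\qquad z^j=o+\varepsilon(u_i-e_j),\qquad z^3=\dots=z^m=o+\varepsilon u_i.
\]
Its pairwise distances are at most $\varepsilon$, and it gives equality in \eqref{eq:half}. For small $\varepsilon$, it is therefore attained by a test in $\Pi$. By Lemma~\ref{lem:chain}, it is attained by a threshold test of a fair score.

\emph{A dominating score attains both.} Let $h$ be fair and dominate all fair scores. Then some $\phi\in\cC_h$ has $o+\varepsilon u_i\in z^3(\phi)+Q$. By \eqref{eq:half} and fairness,
\[
\varepsilon\le\nu_i\cdot(z^3(\phi)-o)\le\nu_i\cdot(z^3(\phi)-z^i(\phi))\le\varepsilon.
\]
Both coordinates of $\nu_i$ are nonzero, so equality in the first step gives $z^3(\phi)=o+\varepsilon u_i$. Equality in the last step gives $z^3(\phi)-z^i(\phi)=\varepsilon w_i$. Fairness now places $e=(z^3(\phi)-z^j(\phi))/\varepsilon$ in $U\cap(U+w_i)$, and \eqref{eq:half} gives $\nu_j\cdot e\ge\nu_j\cdot u_i=\nu_j\cdot e_j$. Hence $e=e_j$, and $\phi$ attains configuration $i$.

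\emph{The configurations are incomparable.} The vectors $w_i,e_j,u_i$ are also defined at $\lambda=0$. They are continuous there, because the maximizers are unique and the sets $U\cap(U+w_i)$ have interior points and so vary continuously. Put $\beta=(1-2^{-p})^{1/p}$. Since $1<p<\infty$, we have $\frac12<\beta<1$. At $\lambda=0$,
\[
w_1=(-1,0),\quad e_2=(-\tfrac12,\beta),\quad u_1=(-1,\beta),\qquad
w_2=(0,1),\quad e_1=(-\beta,\tfrac12),\quad u_2=(-\beta,1).
\]
Thus $u_1-w_1=(0,\beta)$ and $u_2-e_1=(0,\frac12)$. Fix a small $\lambda>0$, and then a small $\varepsilon>0$. Passing from configuration 1 to configuration 2 strictly raises the TPR of group 3, since $\beta<1$. It strictly lowers the TPR of group 1, since $\beta>\frac12$. No chain of tests attains both, which is a contradiction.
\end{proof}

\subsection{Query and Sampling Loss}

\begin{proof}[Proof of Theorem~\ref{thm:pla}]
Hats denote the regions computed by the algorithm. Suppose that $e\in Q$ and $D_b+e\subset\widehat D_b$ for all $b$. Since $W+e\subset W$, formula \eqref{eq:K} gives $C+e\subset\widehat C$ and $K_a+e\subset\widehat K_a$. Also $\area(K_a+e)\ge\area(K_a)-\|e\|_1$, because translating the unit square by $e$ moves area at most $\|e\|_1$ out of it.

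(a) Rounding a threshold down to the grid does not lower the TPR, and it raises the FPR by at most $u/k$. So we may take $e=(u/k,0)$. Theorem~\ref{thm:main}, applied to the rounded score, gives exact fairness and $\AUC^a_h=\area(\widehat K_a)$.

(b) By the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant~\cite{massart}, an empirical distribution function of $n$ samples is uniformly within $\eta$ of the true one, except with probability $2e^{-2n\eta^2}$. So with probability at least $1-\delta$ this holds for all $2m$ laws. Taking mixtures, the true and empirical operating points of every order-preserving test then differ by at most $\eta$ in each coordinate. The fairness bound follows from the triangle inequality. With $e=(\eta,-\eta)$ we also get $D_b+e\subset\widehat D_b$ and $\widehat K_a+e\subset\ROC^a_h+Q$. Hence $K_a+2e\subset\ROC^a_h+Q$, which gives the AUC bound.
\end{proof}

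\section{Theoretical Results: Pooled AUC}\label{app:pooled}

For a region $K$, let $H_K(v)=\max_{z\in\fr K}n_v\cdot z$. This function is convex, has slopes in $[0,2]$ and vanishes at $0$. It determines $K$.

\begin{lemma}\label{lem:area}
Every region satisfies $\area(K)=\frac32-\frac12\int_0^1H_K'(v)^2\,dv$.
\end{lemma}

\begin{proof}
First let $\fr K$ be a polygon with vertices $z_j=(x_j,y_j)$, $0\le j\le N$, in increasing order. Put $\sigma_j=\sigma(z_j)$ and $v_j=(x_j-x_{j-1})/(\sigma_j-\sigma_{j-1})$, with $v_0=0$ and $v_{N+1}=1$. The $v_j$ are nondecreasing. On $(v_j,v_{j+1})$ the maximum is attained at $z_j$, so $H_K'=\sigma_j$ there. Summation by parts gives
\begin{align*}
\int_0^1H_K'^2&=4-\sum_{j=1}^Nv_j(\sigma_j^2-\sigma_{j-1}^2)\\
&=4-\sum_{j=1}^N(x_j-x_{j-1})(x_j+x_{j-1}+y_j+y_{j-1})=3-2\area(K).
\end{align*}
In general, approximate $\fr K$ by inscribed polygons. The areas converge, and the convex functions $H$ converge uniformly. Their derivatives are bounded and converge almost everywhere, so the integrals converge.
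\end{proof}

\begin{lemma}\label{lem:hull}
Let $\cC\subset\Pi$ be a chain containing $0$ and $1$. Suppose that each point of $z(\cC)$ maximizes $n_v\cdot z$ over $z(\cC)$ for some $v\in[0,1]$. Put $H(v)=\sup_{\phi\in\cC}n_v\cdot z(\phi)$. Then the score $h$ of Lemma~\ref{lem:chain} has $\AUC_h=\frac32-\frac12\int_0^1H'^2$.
\end{lemma}

\begin{proof}
The region $K=\overline{\conv}\,z(\cC)+Q$ has $H_K=H$, and $z(\cC)\subset\fr K$ by hypothesis. So the profile of $\ROC_h$ is a linear interpolation of the concave profile of $\fr K$, and is itself concave. Hence $\ROC_h+Q$ is a region. It contains $z(\cC)$ and lies in $K$, so it equals $K$. Now apply Lemma~\ref{lem:area}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pooled}]
(a) By Lemma~\ref{lem:hull}, every $H\in\mathcal H$ yields a fair score with pooled AUC $\frac32-\frac12\int H'^2$.

Conversely, let $h$ be fair and put $K=\conv(\ROC_h)+Q$. For each $v$, choose $\phi_v\in\cC_h$ maximizing $n_v\cdot z(\phi)$; we may take $\phi_0=0$ and $\phi_1=1$. Adding the optimality inequalities for $v$ and $v'$ gives
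\[
(v'-v)\big(\sigma(\phi_{v'})-\sigma(\phi_v)\big)\ge0.
\]
As $\cC_h$ is a chain, the family $(\phi_v)$ is nondecreasing. It therefore lies in $\mathcal F$, and $H_K\in\mathcal H$. Moreover,
\[
\AUC_h\le\area(K)=\tfrac32-\tfrac12\int_0^1H_K'^2 .
\]
Since profiles are continuous, equality holds only if $\ROC_h=\fr K$.

It remains to show that $\int H'^2$ has exactly one minimizer on $\mathcal H$. The set $\mathcal F$ is closed in $\Pi^{[0,1]}$ for the product of the weak topologies, so it is compact. Hence $\mathcal H$ is compact for pointwise convergence. By \eqref{eq:cal}, its members are convex and $2$-Lipschitz, so it is also compact for uniform convergence. The functional $\int H'^2$ is continuous on it, as in the proof of Lemma~\ref{lem:area}, and a minimizer exists. The functional is strictly convex because $H(0)=0$, and $\mathcal H$ is convex. So the minimizer is unique. It determines $K$, and hence the pooled ROC of every solution.

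(b) The feasible set of \eqref{eq:QP} is weakly compact and the objective is weakly continuous. Take an optimal family in $\mathcal F$, with function $H$, and keep its members at $v=j/N$. Applying \eqref{eq:cal} to adjacent grid points gives exactly the last line of constraints in \eqref{eq:QP}, so these tests are feasible. The number $g_j$ is the mean of $H'$ on $[(j-1)/N,j/N]$. Jensen's inequality gives $\frac1N\sum g_j^2\le\int H'^2$, and hence $V_N\ge\OPT$.

Now take an optimal solution of \eqref{eq:QP}. Put $\sigma_j=\sigma(\phi_j)$ and $\widehat H(v)=\max_jn_v\cdot z(\phi_j)$. The constraints read
\[
\sigma_0\le g_1\le\sigma_1\le\dots\le g_N\le\sigma_N.
\]
So the piecewise linear interpolant of the points $(j/N,H_j)$ is convex. The line $v\mapsto n_v\cdot z(\phi_j)$ has slope $\sigma_j$ and supports this interpolant at $j/N$. Consequently $\widehat H(j/N)=H_j$, and $\sigma_j$ is a subgradient of $\widehat H$ at $j/N$.

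On the $j$th grid interval, $\widehat H'$ thus has mean $g_j$ and takes values in $[\sigma_{j-1},\sigma_j]$. Its variance there is at most $(\sigma_j-\sigma_{j-1})^2/4$. Since the increments $\sigma_j-\sigma_{j-1}$ are nonnegative and sum to $2$,
\[
\int_0^1\widehat H'^2\le\frac1N\sum_{j=1}^N\Big(g_j^2+\frac{(\sigma_j-\sigma_{j-1})^2}{4}\Big)\le\frac1N\sum_{j=1}^Ng_j^2+\frac1N.
\]
The chain of $h_N$ is the linear interpolation of $\phi_0,\dots,\phi_N$, so $h_N$ is $\varepsilon$-fair. Lemma~\ref{lem:hull} applies to these tests and gives $\AUC_{h_N}\ge V_N-\frac1{2N}$.

(c) Let $0<\delta<1$ and $N=\lceil1/\delta\rceil$, and let $k$ be the number of values of $S$. For $p\in\{1,\infty\}$, program \eqref{eq:QP} maximizes a concave quadratic in $O(mkN)$ variables under $O((mk+m^2)N)$ rational linear constraints. Such programs are solvable exactly in polynomial time~\cite{kozlov}. Part (b) then gives the claim.

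For other $p$, let $U$ be the unit ball. Round $O(1/\delta)$ of its boundary points inward to obtain a symmetric rational polygon $U'$ with $(1-\delta)U\subset U'\subset U$. Define $\Pi'\subset\Pi$ by requiring $z^a(\phi)-z^b(\phi)\in\varepsilon U'$ for all $a,b$. Let $h$ solve \eqref{eq:P}. The tests
\[
(1-\delta)\phi+\delta\,\sigma(\phi)/2,\qquad\phi\in\cC_h,
\]
form a chain in $\Pi'$. This change preserves the pooled value of $x+y$ and multiplies the pooled value of $y-x$ by $1-\delta$. It therefore multiplies $\AUC-\frac12$ by $1-\delta$, so the optimum for $\Pi'$ is at least $\OPT-\delta/2$. With $\Pi'$ in place of $\Pi$, program \eqref{eq:QP} has polynomially many linear constraints. By (b), solving it loses at most another $\delta/2$.
\end{proof}

\end{document}
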